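\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{appli}[thm]{Application}
\newtheorem{asum}{Assumption}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[An integral test for recursive utility under Markov switching]{A Sharp Integral Test for Recursive Utility Maximization under Markov Switching with a Risk-Neutral Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93E20, 91G10, 60H30, 60J27}
\keywords{recursive utility maximization, regime switching, backward stochastic differential equations, well-posedness, integral test.}

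\begin{abstract}
We determine when the maximal recursive utility of terminal wealth is finite in a Markov regime-switching market with at least one risk-neutral regime. Up to terms of linear growth, the generator in regime $i$ is $-c_iy\ell(y)$ with $\ell$ nondecreasing. In a risk-neutral regime, $c_i=0$ and the terminal reward is linear. Information is full, wealth is nonnegative, and in a regime with a risk premium the stock either does not jump or can jump against the premium. The answer is a necessary and sufficient integral test.

For the generator $-c_iy\ln y$ and a stock without jumps, the test is explicit. If the reward is linear in every regime and trading continues to maturity, any nonzero premium makes the value infinite. If trading stops earlier, or if the reward is $x^p$ with $0<p<1$ outside the risk-neutral regimes, the value is finite exactly when the risk-neutral regimes carry no premium and all others satisfy $\theta_i^2<2c_id_i$. Here $\theta_i$ is the Sharpe ratio and $d_i$ is the least number of transitions from $i$ to a risk-neutral regime.
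\end{abstract}

\maketitle

\section{Introduction}

In a regime-switching model, a Markov chain may change both the market and the preferences of the investor. When these preferences are recursive in the sense of \cite{DE}, utility solves a backward stochastic differential equation (BSDE), and portfolio choice becomes a control problem for a forward-backward system. Such problems are often treated by a stochastic maximum principle; see, e.g., \cite{EPQ,MP,OS}.

Menoukeu-Pamen \cite{MP} gave three maximum principles for regime-switching forward-backward systems. His motivating application has two regimes, a linear terminal reward, and the generators
\begin{equation}\label{source}
g(t,y,1)=-c_1(t)\,y\ln y+c_2(t)y,\qquad g(t,y,2)=c(t)y+c_0(t).
\end{equation}
Following \cite[Section 5]{OS}, he states formulas for the maximal utility under the hypothesis that an optimal portfolio exists \cite[Section 5]{MP}. We ask how far a result of this kind can be taken without that hypothesis. The first obstacle is that the maximal utility may be infinite.

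Finiteness is usually assumed, as in \cite{KS}, or obtained from growth restrictions. The generator in \cite{EPQ} has linear growth. In \cite{HKT} it vanishes when the martingale integrand does, and finiteness comes from a power-type condition in the definition of admissibility. Neither setting contains \eqref{source}. Ill-posed expected utility problems are studied in \cite{JXZ}, and switching preferences in \cite{HIPV}. The closest exact criterion that we know is due to Gutekunst, Herdegen and Hobson \cite[Theorem 3.7]{GHH}. They show that the infinite-horizon problem with power utility of consumption is well posed if and only if a certain matrix, built from the switching rates, is a nonsingular M-matrix. In that setting it is enough that the problem be well posed when the chain is frozen in any one regime \cite{SC}.

We give an exact criterion for a class of generators modelled on \eqref{source}, with any finite number of regimes (Theorem \ref{main}). We assume full information and nonnegative wealth, and we exclude regimes in which the stock has a premium and jumps only in its direction. To describe the outcome, take the generator $-c_iy\ln y$, with $c_i=0$ in at least one regime, and a stock without jumps. In the formulation of \cite{MP}, the value is infinite as soon as one Sharpe ratio $\theta_i$ is nonzero. One may try to repair this by stopping trade before maturity, or by using the reward $x^p$, $0<p<1$, in the regimes with $c_i>0$. After either repair, the value is finite if and only if $\theta_i=0$ whenever $c_i=0$, and
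\begin{equation}\label{intro}
\theta_i^2<2c_id_i\qquad\text{whenever }c_i>0 .
\end{equation}
Here $d_i$ is the distance from $i$ to $\{j:c_j=0\}$ in the transition graph of the chain. In contrast with \cite{GHH,SC}, the sizes of the positive rates play no role, and arbitrarily slow switching between two well-posed regimes can produce an infinite value.

The form of \eqref{intro} can be explained informally. A large utility $y$ is discounted at the rate $c_i\ln y$. A large idle fortune $x$ therefore keeps its worth only if the chain makes $d_i$ transitions in a time of order $1/\ln x$, so it is worth about $x/(\ln x)^{d_i}$. On the other hand, the stationary Bellman equation of regime $i$ has solutions of order $x/(\ln x)^{\theta_i^2/(2c_i)}$. Condition \eqref{intro} compares the two exponents. The proof uses the standard comparison method for BSDEs. Its main step is a lower bound that collects gains from all scales of wealth, and so also decides the case of equality.

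Section \ref{frame} describes the model. Section \ref{test} states the integral test and proves that it is sufficient. Section \ref{lower} proves the matching lower bound. Section \ref{apps} treats the logarithmic generator and gives examples.

\section{Framework}\label{frame}

Let $(\Omega,\cF,\mathbb F=\{\cF_t\}_{0\le t\le T},P)$ satisfy the usual conditions, with $\cF_0$ trivial. It carries an $\mathbb F$-Brownian motion $B$ and an independent irreducible $\mathbb F$-Markov chain $\alpha$ on $\mathbb S=\{1,\dots,D\}$, with rate matrix $(\lambda_{ij})$. Put $\bar\lambda=\max_i|\lambda_{ii}|$. It also carries a jump measure $N$ with compensator $\nu_{\alpha(t-)}(\mathrm d\zeta)\dd t$, which has no jump time in common with $\alpha$. Each $\nu_i$ is a measure on $(-1,\infty)\setminus\{0\}$ with $\int\zeta^2\nu_i(\mathrm d\zeta)<\infty$, and $\widetilde N_\alpha$ is the compensated measure.

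The interest rate is zero. If $u(t)$ is the amount held in the stock, the wealth satisfies
\begin{equation}\label{wealth}
\mathrm dX(t)=u(t)\Big[\mu_{\alpha(t)}\dd t+\sigma_{\alpha(t)}\dd B(t)+\int\zeta\,\widetilde N_\alpha(\mathrm d\zeta,\mathrm dt)\Big],\qquad X(0)=x>0,
\end{equation}
where $\mu_i\in\mathbb R$ and $\sigma_i>0$. Put $\theta_i=\mu_i/\sigma_i$, and fix a last trading date $T_0\in(0,T]$. A predictable process $u$ is \emph{admissible} if $\int_0^Tu^2\dd t<\infty$ a.s., $u=0$ on $(T_0,T]$, and $X\ge0$.

We call regime $i$ \emph{free} if $\mu_i\neq0$ and $\nu_i=0$.

\begin{asum}\label{A1}
If regime $i$ is not free, then $\mu_i=0$ or $\nu_i(\{\zeta:\mu_i\zeta<0\})>0$.
\end{asum}

This holds, for example, if in each regime the stock has either no jumps or jumps of both signs. For admissible $u$, the measure $N$ does not charge the predictable set $\{X(t-)+u(t)\zeta<0\}$, so neither does its compensator. Hence there is a constant $K_0$, independent of $u$, such that
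\begin{equation}\label{leverage}
u(t)\mu_{\alpha(t)}\le K_0X(t)\qquad \mathrm dt\otimes\mathrm dP\text{-a.e. on }\{\alpha(t)\text{ is not free}\}.
\end{equation}

The generator $g(t,y,i)$, $y\ge0$, may be random. It is progressively measurable and continuous in $y$.

\begin{asum}\label{A2}
There are constants $K>0$ and $c_i\ge0$, and a nondecreasing $C^1$ function $\ell:[1,\infty)\to[1,\infty)$, with the following properties. Extend $\ell$ by $\ell(1)$ on $[0,1]$ and put $G(y)=y\ell(y)$. Then, for $y\ge0$ and $r>0$,
\begin{gather}
-c_iG(y)-Ky\le g(t,y,i)\le-c_iG(y)+K(1+y),\label{growth}\\
g(t,y+r,i)-g(t,y,i)\le\psi(r):=Kr\ln(e+1/r).\label{osgood}
\end{gather}
Moreover, the set $\cN=\{i:c_i=0\}$ of \emph{neutral} regimes is not empty.
\end{asum}

Fix $p\in(0,1]$. The terminal reward is
\[
h(x,i)=x\quad(i\in\cN),\qquad h(x,i)=x^p\quad(i\notin\cN).
\]
The problem in \cite{MP} has $p=1$ and $T_0=T$. The utility process of a claim $\xi\ge0$ solves
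\begin{equation}\label{bsde}
Y^\xi(t)=E\Big[\xi+\int_t^Tg(s,Y^\xi(s),\alpha(s))\dd s\,\Big|\,\cF_t\Big].
\end{equation}
We recall the comparison argument in the form that we need.

\begin{lem}\label{comp}
Let $W^1,W^2$ be nonnegative adapted c\`adl\`ag processes, with $W^1$ of class \textup{(D)}. Suppose that $W^k+\int_0^\cdot g(s,W^k(s),\alpha(s))\dd s$ is a local submartingale for $k=1$ and a local supermartingale for $k=2$. If $W^1(T)\le W^2(T)$, then $W^1\le W^2$.
\end{lem}

\begin{proof}
Put $\Delta=(W^1-W^2)^+$ and $\psi(0)=0$. By the Tanaka--Meyer formula and \eqref{osgood}, $\Delta+\int_0^\cdot\psi(\Delta)\dd s$ is a local submartingale. It is of class (D), hence a submartingale. Since $\psi$ is concave,
\begin{equation}\label{bihari}
E\Delta(t)\le E\Delta(T)+\int_t^T\psi(E\Delta(s))\dd s .
\end{equation}
As $\int_{0+}\mathrm dr/\psi(r)=\infty$ and $\Delta(T)=0$, Bihari's inequality gives $\Delta=0$.
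\end{proof}

For bounded $\xi\geq 0$, equation \eqref{bsde} has a unique bounded nonnegative solution. Indeed, truncate the argument $y$ of $g$ to $[0,e^{KT}(1+\|\xi\|_\infty)]$. The resulting generator is bounded and continuous, so monotone Lipschitz approximation yields a solution, as in \cite{LS}. The proof of Lemma \ref{comp} places this solution between $0$ and $e^{K(T-t)}(1+\|\xi\|_\infty)-1$, so the truncation is inactive.

For admissible $u$ and $\xi=h(X(T),\alpha(T))$, define
\[
J(u)=\lim_{n\to\infty}Y^{\xi\wedge n}(0)\in[0,\infty].
\]
By \eqref{bihari}, $J(u)=Y^\xi(0)$ whenever \eqref{bsde} has a nonnegative solution for which $\xi$ and $\int_0^T|g|\dd s$ are integrable. Our problem is to decide whether
\begin{equation}\label{value}
V(x,i)=\sup_{u\text{ admissible}}J(u),\qquad X(0)=x,\quad\alpha(0)=i,
\end{equation}
is finite. Below, $C$ denotes a finite positive constant which may change from line to line.

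\section{An integral test for the maximal recursive utility}\label{test}

Let $d_i$ be the least number of transitions of positive rate that lead from $i$ to $\cN$. For $i\notin\cN$ and $y\ge1$, put
\[
\kappa_i=\begin{cases}\theta_i^2/(2c_i)&\text{if $i$ is free},\\0&\text{otherwise},\end{cases}
\qquad\qquad\Gamma(y)=\int_1^y\frac{\mathrm dz}{G(z)} .
\]
Set $m_i=1$ for $i\in\cN$. For the other regimes, in order of increasing $d_i$, define
\begin{equation}\label{rec}
\begin{gathered}
q_i(y)=\frac1{\ell(y)}\sum_{j:\,d_j=d_i-1}\lambda_{ij}m_j(y),\qquad
n_i(y)=\kappa_i\int_y^\infty e^{\kappa_i(\Gamma(z)-\Gamma(y))}q_i(z)\frac{\mathrm dz}{G(z)},\\
m_i=q_i+n_i .
\end{gathered}
\end{equation}
The test is the condition
\begin{equation}\label{T}
\text{all the integrals in \eqref{rec} converge.}\tag{T}
\end{equation}

\begin{thm}[Integral test]\label{main}
Let Assumptions \textup{\ref{A1}} and \textup{\ref{A2}} hold. Then $V$ is either finite everywhere or infinite everywhere on $(0,\infty)\times\mathbb S$.
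\begin{enumerate}
\item Suppose that $p<1$ or $T_0<T$. Then $V$ is finite if and only if no neutral regime is free and \eqref{T} holds.
\item Suppose that $p=1$ and $T_0=T$. Then $V$ is finite if and only if either no regime is free, or no neutral regime is free and $\Gamma(\infty)<\infty$.
\end{enumerate}
When $V$ is infinite, so is the supremum of $J$ over admissible portfolios with bounded wealth.
\end{thm}

\begin{rem}
Changing the sizes of the positive rates changes the functions in \eqref{rec} by bounded factors. Hence \eqref{T} depends on the chain only through its transition graph. The theorem does not assert that a finite supremum is attained.
\end{rem}

\subsection{Properties of the recursion}

If $\Gamma(\infty)<\infty$, then by induction all $m_i$ are bounded, and \eqref{T} holds.

Suppose that $\Gamma(\infty)=\infty$. We may then use $s=\Gamma(y)\in[0,\infty)$ as the variable, and
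\[
n_i(s)=\kappa_i\int_0^\infty e^{\kappa_ir}q_i(s+r)\dd r .
\]
By induction, as long as they are finite, the functions $\ell q_i$, $q_i$, $n_i$, $m_i$ are $C^1$ and nonincreasing, and
\begin{equation}\label{basic}
q_i\ge C^{-1}\ell^{-d_i},\qquad\frac{\mathrm dn_i}{\mathrm ds}=-\kappa_im_i,\qquad m_i\le Ce^{-\kappa_is}.
\end{equation}
The last bound follows from $\mathrm dm_i/\mathrm ds\le-\kappa_im_i$. If \eqref{T} holds and some $\kappa_i$ is positive, then \eqref{basic} shows that $\rho=\max_{i\notin\cN}\kappa_i/d_i$ satisfies
\begin{equation}\label{rho}
\rho>0,\qquad\kappa_i\le\rho d_i\quad(i\notin\cN),\qquad1/\ell\le Ce^{-\rho s}.
\end{equation}

The next lemma provides the marginal utilities of a supersolution.

\begin{lem}\label{profiles}
Suppose that $\Gamma(\infty)<\infty$, or that $\Gamma(\infty)=\infty$ and \eqref{T} and \eqref{rho} hold for some $\rho$. Let $L>0$. There are $y_0\ge1$ and $C^1$ functions $f_i:[y_0,\infty)\to(0,1]$, with $f_i=1$ for $i\in\cN$, such that for $i\notin\cN$
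\begin{equation}\label{prof}
\gamma_i:=-\frac{Gf_i'}{f_i}>0,\qquad\ln\frac1{f_i}\le C\,\Gamma,\qquad\frac{\kappa_i}{\gamma_i}+e_i\le1,
\end{equation}
where
\[
e_i=\frac1{c_i\ell}\Big(\sum_{j\ne i}\lambda_{ij}\frac{f_j}{f_i}+L+L\ln\frac1{f_i}\Big).
\]
In the second case we also have $f_i\le Ce^{-\rho d_i\Gamma}$.
\end{lem}

\begin{proof}
In both cases $\ell(y)\to\infty$. If $\Gamma(\infty)<\infty$, take $f_i=e^{-(2\kappa_i+1)\Gamma}$ for $i\notin\cN$. Then $\kappa_i/\gamma_i\le1/2$ and $e_i\to0$, so any large $y_0$ will do.

In the second case we use the variable $s$, in which $\gamma_i=-\mathrm d\ln f_i/\mathrm ds$. We first show that $m_i\le Ce^{-\rho d_is}$. If this holds at distance $d_i-1$, then $q_i\le Ce^{-\rho d_is}$. The bound for $m_i$ follows by integration when $\kappa_i<\rho d_i$, and from \eqref{basic} when $\kappa_i=\rho d_i$.

Choose $H\ge1$ with $Hc_i\ge4$ for all $i\notin\cN$. For these $i$, put
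\[
f_i=H^{d_i}(q_i+2n_i)+e^{-\beta_is},\qquad\beta_i=\rho\,(d_i+2^{-d_i})>\kappa_i .
\]
Then $e^{-\beta_is}\le f_i\le Ce^{-\rho d_is}$. In particular, $f_i\le1$ for large $s$. By \eqref{basic},
\begin{equation}\label{fder}
(\gamma_i-\kappa_i)f_i\ge\kappa_iH^{d_i}q_i+(\beta_i-\kappa_i)e^{-\beta_is}.
\end{equation}

We now estimate $e_if_i$. If $\lambda_{ij}>0$, then $d_j\ge d_i-1$. For $d_j=d_i-1$ we have $f_j\le2H^{d_i-1}m_j+e^{-\beta_js}$, where the last term is absent if $j\in\cN$. Otherwise $\rho+\beta_j>\beta_i$, so this term is $o(e^{-\beta_is})$ after division by $\ell$. The terms with $d_j\ge d_i$, and those containing $L$, contribute at most $C(1+s)e^{-\rho(d_i+1)s}$. Therefore
\[
e_if_i\le\tfrac12H^{d_i}q_i+o(e^{-\beta_is}).
\]
Together with \eqref{fder}, this gives $0\le e_i\le1/2$ and $\gamma_i\ge\kappa_i(1+2e_i)$ for large $s$. Hence $\kappa_i/\gamma_i\le1/(1+2e_i)\le1-e_i$.
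\end{proof}

\subsection{A sufficient condition}

Let $\vartheta=1$ on $[0,T_0]$. If $T_0<T$, let $\vartheta$ decrease linearly to $0$ on $[T_0,T]$. Put $L=2K+\bar\lambda+\|\vartheta'\|_\infty$.

\begin{prop}[Upper bound]\label{upper}
If no regime is free, then $V(x,i)\le C(1+x)$.

Suppose instead that no neutral regime is free, that the hypotheses of Lemma \textup{\ref{profiles}} hold, and that $p<1$, $T_0<T$ or $\Gamma(\infty)<\infty$. Then $V(x,i)\le v$, where $v<\infty$ is determined by
\begin{equation}\label{vbound}
y_0+\int_{y_0}^{v}\frac{\mathrm dz}{f_i(z)}=C(x+y_0).
\end{equation}
\end{prop}

\begin{proof}
We begin with the second statement. Let $w_i(t,\cdot)$ be the inverse of the increasing convex function
\[
\chi_i(t,y)=y_0+\int_{y_0}^yf_i(z)^{-\vartheta(t)}\dd z,\qquad y\ge y_0 .
\]
With $A\ge1$ to be chosen, put
\[
\hat x=Ae^{(K_0+2K)(T-t)}(x+y_0),\qquad v_i(t,x)=w_i(t,\hat x).
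\]
The function $v_i$ is $C^{1,2}$ on either side of $T_0$, and it is increasing, concave and Lipschitz in $x$. Let $u$ be admissible and $W(t)=v_{\alpha(t)}(t,X(t))$. By the It\^o formula and concavity, the drift of $W+\int_0^\cdot g(s,W(s),\alpha(s))\dd s$ at $(t,x,i)$ is at most
\begin{equation}\label{drift}
\partial_tv_i+\Big\{u\mu_i\partial_xv_i+\tfrac12u^2\sigma_i^2\partial_{xx}v_i\Big\}+\sum_{j\ne i}\lambda_{ij}(v_j-v_i)+g(t,v_i,i).
\end{equation}
Write $y=v_i(t,x)\ge1$. We bound the four terms in turn.

Since $\partial_tw_i=-\partial_t\chi_i/\partial_y\chi_i$ and $f_i$ is nonincreasing,
\[
\partial_tv_i\le|\vartheta'|\,y\ln\frac1{f_i(y)}-(K_0+2K)(x+y_0)\partial_xv_i .
\]

The term in braces vanishes after $T_0$. If $i$ is not free, it is at most $K_0x\,\partial_xv_i$ by \eqref{leverage}. If $i$ is free and $t\le T_0$, then $w_i'=f_i(w_i)$, and the term is at most
\[
\frac{\theta_i^2}2\frac{(w_i')^2}{|w_i''|}=c_iG(y)\frac{\kappa_i}{\gamma_i(y)} .
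\]

If $v_j>y$, then
\[
(v_j-y)f_j(y)^{-\vartheta}\le\chi_j(t,v_j)=\hat x=\chi_i(t,y)\le yf_i(y)^{-\vartheta}.
\]
So in all cases $v_j-v_i\le y\,(1+f_j(y)/f_i(y))$. Finally, $g(t,y,i)\le-c_iG(y)+2Ky$.

For $i\notin\cN$, these bounds show that \eqref{drift} is at most $c_iG(y)(\kappa_i/\gamma_i+e_i-1)\le0$. For $i\in\cN$ we have $v_i=\hat x\ge v_j$ and $(x+y_0)\partial_xv_i=\hat x$, and $i$ is not free. So \eqref{drift} is again nonpositive.

It remains to arrange that $v_i(T,x)\ge h(x,i)$. If $T_0<T$ or $i\in\cN$, then $v_i(T,x)=\hat x\ge1+x$. Otherwise $p<1$ or $\Gamma(\infty)<\infty$. Since $\ell\to\infty$, we have $\Gamma(y)=o(\ln y)$. In either case, \eqref{prof} allows us to choose $A$ so that $y/f_i(y)\le Ay^{1/p}$ for all $y\ge y_0$. Then $y=v_i(T,x)$ satisfies $A(x+y_0)\le Ay^{1/p}$, so $y\ge x^p$.

Lemma \ref{comp}, applied to each truncated claim, now gives $J(u)\le v_i(0,x)$. This is \eqref{vbound}. If no regime is free, take $y_0=A=1$ and $v_i=\hat x$ for all $i$, and repeat the calculation made for neutral regimes.
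\end{proof}

\section{A lower bound for the maximal recursive utility}\label{lower}

\subsection{Minorants}

A \emph{minorant} on a stochastic interval $[\tau,\tau']$ is a bounded, nonnegative, adapted c\`adl\`ag process $W$ such that
\begin{equation}\label{minorant}
W(t)-\int_\tau^t\big(c_{\alpha(s)}\ell(W(s))+K\big)W(s)\dd s
\end{equation}
is a submartingale on that interval. We call the drift of \eqref{minorant} the \emph{net drift} of $W$. By \eqref{growth} and Lemma \ref{comp}, a minorant on $[0,T]$ satisfies $W(0)\le J(u)$ provided that
\begin{equation}\label{terminal}
W(T)\le h(X(T),\alpha(T)).
\end{equation}

The zero process is a minorant. Minorants can be pasted over a finite $\cF_\tau$-measurable partition. A minorant on $[\tau,\tau']$ can be continued by one on $[\tau',T]$ whose initial value is at least $W(\tau')$. When a construction is made on an event, it is understood that off this event we do not trade and take $W=0$. Unused capital is held in cash. The first jump time of $\alpha$ after the start of a construction is denoted by $\tau_1$.

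It suffices to produce large utility in a single regime.

\begin{lem}\label{transfer}
Fix $x>0$ and a regime $i$, and suppose that $i\in\cN$ or $\Gamma(\infty)=\infty$. Suppose that for every $z\ge1$ there are a time $t_z\in[T_0/2,T_0)$, an admissible portfolio with bounded wealth started from $x$ at $t_z$, and a minorant on $[t_z,T]$ satisfying \eqref{terminal} and $W(t_z)\ge z\one_{\{\alpha(t_z)=i\}}$. Then $V(x,j)=\infty$ for all $j$, along portfolios with bounded wealth.
\end{lem}

\begin{proof}
Let $y=y^z$ solve the cooperative system
\[
-y_j'=\sum_k\lambda_{jk}y_k-c_jG(y_j)-Ky_j\quad\text{on }[0,t_z],\qquad y_j(t_z)=z\one_{\{j=i\}}.
\]
It stays in $[0,z]^D$, and $y_{\alpha(t)}(t)$ is a minorant on $[0,t_z]$. If we do not trade before $t_z$, we obtain $V(x,j)\ge y^z_j(0)$.

We have $y_i'\le CG(y_i)$, and $y_i'\le Cy_i$ if $i\in\cN$. Under either hypothesis, $y_i^z\to\infty$ uniformly on $[0,T_0/2]$ as $z\to\infty$.

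Now suppose that $y_k^z\to\infty$ uniformly on some $[0,t]$, and that $\lambda_{jk}>0$. Fix $a>0$. For large $z$, we have $-y_j'\ge a$ at all points of $[0,t]$ where $y_j\le aT$. Hence $y_j^z(s)\ge a(t-s)$ on $[0,t]$. Thus $y_j^z\to\infty$ uniformly on $[0,t/2]$. By irreducibility, $y^z_j(0)\to\infty$ for every $j$.
\end{proof}

\subsection{Bets with fixed dates}

Large payoffs on rare events are a familiar source of ill-posedness; see, e.g., \cite{JXZ}. In the second case below we use many such bets in succession.

\begin{prop}\label{lottery}
Let $i$ be free. Suppose that $i\in\cN$, or that $p=1$, $T_0=T$ and $\Gamma(\infty)=\infty$. Then the hypotheses of Lemma \textup{\ref{transfer}} hold for every $x>0$.
\end{prop}

\begin{proof}
By symmetry we may assume that $\theta=\theta_i>0$. Divide $[t_z,T_0]$ into finitely many consecutive intervals $I_k$ of lengths $\Delta_k$. Let $A_k$ be the event that the increment of $B$ over $I_k$ is at least $a_k\sqrt{\Delta_k}$. Put
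\[
A=\bigcap_kA_k,\qquad\Pi(t)=P(A\mid\cF_t)/P(A).
\]
Then $\Pi$ is a bounded continuous martingale with $\Pi(t_z)=1$. In the Black--Scholes market of regime $i$, the claim $\Pi(T_0)$ can be replicated from time $t_z$ with bounded nonnegative wealth. Its price is
\begin{equation}\label{price}
E\Big[e^{-\theta(B(T_0)-B(t_z))-\theta^2(T_0-t_z)/2}\,\Pi(T_0)\Big]\le\exp\Big(-\theta\sum_ka_k\sqrt{\Delta_k}\Big).
\end{equation}
On $\{\alpha(t_z)=i\}$ we follow a multiple of this hedge until $\tau_1$, and then stop trading.

If $i\in\cN$, use the single interval $I_1=[T_0/2,T_0]$ and put
\[
W(t)=ze^{(K+\bar\lambda)t}\,\Pi(t)\one_{\{t<\tau_1\}}.
\]
This is a minorant. By \eqref{price}, the claim $ze^{(K+\bar\lambda)T}\Pi(T_0)$ costs at most $x$ when $a_1$ is large, and it gives \eqref{terminal}.

In the other case, let $k$ run from $k_0$ to $k_1$, and take
\[
a_k=2^{k/2},\qquad r_k=\max\big\{2^k,\ c_i\ell(\exp2^{k+3})+K+\bar\lambda\big\},\qquad\Delta_k=\frac{\theta^22^k}{4r_k^2},
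\]
with $t_z=T-\sum_k\Delta_k$. Then $\theta a_k\sqrt{\Delta_k}=2r_k\Delta_k$, $r_k\Delta_k\le\theta^2$ and $\Delta_k\le\theta^22^{-k}$. Choose $k_0$ so large that $2^{k_0}\ge\max(\ln z,\theta^2)$, that $\sum_{k\ge k_0}\Delta_k\le T/2$, and that $P(A_k)\ge\exp(-2^k)$ for $k\ge k_0$. Let $r(t)=r_k$ on $I_k$, and put
\[
W(t)=z\exp\Big(\int_{t_z}^tr(s)\dd s\Big)\Pi(t)\one_{\{t<\tau_1\}}.
\]
On $I_k$ we have
\[
W\le z\prod_{j=k_0}^k\frac{e^{r_j\Delta_j}}{P(A_j)}\le\exp2^{k+3}.
\]
Hence the net drift is nonnegative, by the choice of $r_k$. The claim needed for \eqref{terminal} is $z\exp(\sum_kr_k\Delta_k)\Pi(T)$. By \eqref{price}, it costs at most
\[
z\exp\Big(-\frac{\theta^2}4\sum_{k=k_0}^{k_1}\frac{2^k}{r_k}\Big).
\]
Since $\Gamma(\infty)=\int_0^\infty\mathrm dv/\ell(e^v)=\infty$, Cauchy's condensation test gives $\sum_k2^k/r_k=\infty$. So the cost is at most $x$ for large $k_1$.
\end{proof}

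\subsection{Bets that wait for a change of regime}

Throughout this subsection, $\Gamma(\infty)=\infty$. We extend the functions in \eqref{rec} to $[0,1]$ by their values at $1$.

\begin{defi}
Let $t'<T_0$, and let $\varphi\ge0$ be a Borel function on $[0,\infty)$. Regime $i$ \emph{secures $\varphi$ up to $t'$} if the following holds for every stopping time $\tau\le t'$ and every bounded $\cF_\tau$-measurable $\xi\ge0$. There are an admissible portfolio with bounded wealth started from $X(\tau)=\xi$, and a minorant $W$ on $[\tau,T]$, such that \eqref{terminal} holds and $W(\tau)\ge\varphi(\xi)$ on $\{\alpha(\tau)=i\}$.

Regime $i$ is \emph{good} if $m_i$ is finite and, for every $t'<T_0$, it secures $\eps x\,m_i(x)$ up to $t'$ for some $\eps>0$.
\end{defi}

Every neutral regime is good: do not trade, and take $W(t)=\xi e^{-(K+\bar\lambda)(T-t)}\one_{\{t<\tau_1\}}$.

For the next two lemmas, fix $i\notin\cN$ and suppose that every regime in
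\[
\mathcal J=\{j:d_j=d_i-1\}
\]
is good. We drop the index $i$ from $c,d,\theta,\kappa,q$ and $n$. The function $n$ is either finite everywhere or infinite everywhere, and both cases are allowed.

\begin{lem}[Waiting]\label{wait}
For every $t'<T_0$ there is $\eps>0$ such that $i$ secures $\eps x\,q(x)$ up to $t'$.
\end{lem}

\begin{proof}
Fix $t''\in(t',T_0)$. Choose $\eps_0>0$ such that each $j\in\mathcal J$ secures $\eps_0x\,m_j(x)$ up to $t''$. Do not trade before $\tau'=\tau_1\wedge t''$. For $t\le\tau'$ with $t<\tau_1$, put
\[
W(t)=\eps_1\,\xi q(\xi)\,(1-t/t'').
\]
If the chain jumps to $j$ at $\tau'$, let $W$ jump to $\eps_0\xi m_j(\xi)$ when $j\in\mathcal J$, and to $0$ otherwise.

If $\eps_1q(1)\le1$, then $W\le\xi$ before $\tau'$. Since $\sum_{j\in\mathcal J}\lambda_{ij}m_j=\ell q$, the net drift is at least
\[
\xi q(\xi)\Big[\eps_0\ell(\xi)-\eps_1\big(1/t''+\bar\lambda+c\ell(\xi)+K\big)\Big].
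\]
As $\ell\ge1$, this is nonnegative for some $\eps_1>0$ independent of $\xi$. Continue from $\tau'$ with the minorant of the regime $j\in\mathcal J$ that has been reached, and with zero in all other cases. The lemma follows with $\eps=\eps_1(1-t'/t'')$.
\end{proof}

The next lemma is the main step. The parameter $M$ allows the secured utility to exceed the capital.

\begin{lem}[Climbing]\label{climb}
Let $i$ be free, $t'<T_0$ and $M\ge1$. There is $\delta>0$ with the following property. If $y_0\ge1$ and $0<a\le\min\{1,\delta n(y_0)\}$, then $i$ secures the function $\frac12ay_0\one_{\{Mx\ge2y_0\}}$ up to $t'$.
\end{lem}

\begin{proof}
Fix $t''\in(t',T_0)$. The functions $m_j$ and $q$ are nonincreasing. Hence, by Lemma \ref{wait}, there is $\eps>0$ such that, up to $t''$,
\begin{equation}\label{secured}
\text{each $j\in\mathcal J$ secures }\eps Mx\,m_j(Mx),\qquad\text{and $i$ secures }\eps Mx\,q(Mx).
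\end{equation}
In this proof, constants may depend on $\eps,t',t''$, but not on $y_0$ or $a$. For $t\le t''$, put
\[
\eta(t)=\min\Big\{1,\Big(\frac{t''-t}{t''-t'}\Big)^{2d}\Big\}.
\]
Then $|\eta'|/\eta\le C\eta^{-1/(2d)}$. Since $q\ge C^{-1}\ell^{-d}$, there is a constant $C_1$ such that
\begin{equation}\label{eta}
\eta(t)\ge\eps q(y)\quad\Longrightarrow\quad|\eta'(t)|\le C_1\sqrt{\ell(y)}\,\eta(t).
\end{equation}
Set $\Lambda=C_1+K+\bar\lambda+\theta^2$ and $\eps'=\eps\min(1,c/2)$.

\emph{Step 1: an ordinary differential equation.} Consider
\begin{equation}\label{ode}
-w''=\frac{\theta^2(w')^2}{2bw},\qquad b=c\ell(y)+\Lambda\sqrt{\ell(y)}-\eps'\ell(y)q(y)\frac yw,\qquad w(y_0)=ay_0,\quad w'(y_0)=a .
\end{equation}
We solve it up to the first point $y^*\in[y_0,\infty]$ at which $w(y)\le\eps yq(y)$. Before this point,
\begin{equation}\label{bb}
\theta^2<b\le(c+\Lambda)\ell .
\end{equation}
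Put $R=y/w$ and $Q=1/w'$, and let a dot denote $y\,\mathrm d/\mathrm dy$. Then
\begin{equation}\label{RQ}
\frac{\dot R}R=1-\frac RQ,\qquad\frac{\dot Q}Q=\frac{\theta^2}{2b}\,\frac RQ,\qquad R(y_0)=Q(y_0)=\frac1a\ge1 .
\end{equation}
The ratio $r=R/Q=yw'/w$ starts at $1$ and satisfies
\[
\dot r=r\Big(1-r-\frac{\theta^2}{2b}\,r\Big).
\]
By \eqref{bb}, it stays in $[2/3,1]$. Thus $R$ and $Q$ are nondecreasing and grow at most polynomially, so the solution exists up to $y^*$. It is increasing and strictly concave, and $w(y)\le y$.

\emph{Step 2: the point $y^*$ is finite.} Suppose that $y^*=\infty$. Then, on $[y_0,\infty)$,
\[
1\le R\le Q\le\tfrac32R\le\frac3{2\eps q}\le C\ell^d .
\]
It follows that
\begin{equation}\label{error}
I(y):=\int_{y_0}^y\Big(\frac\Lambda{c\sqrt\ell}\,\frac{\mathrm dQ}Q+\frac\kappa\ell\,\frac{\mathrm dR}R\Big)\le C\int_1^\infty v^{-1-1/(2d)}\dd v\le C .
\end{equation}
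Multiply the second equation in \eqref{RQ} by $b/(c\ell)$, and use the first. This gives
\[
\Big(1+\frac\Lambda{c\sqrt\ell}-\frac{\eps'}cqR\Big)\frac{\dot Q}Q=\frac\kappa\ell\Big(1-\frac{\dot R}R\Big).
\]
Put $\Psi(y)=e^{\kappa(\Gamma(y)-\Gamma(y_0))}$ and $Z=Qe^{I}/\Psi$. Since $\dot\Psi/\Psi=\kappa/\ell$, the last identity says that
\[
\frac{\dot Z}Z=\frac{\eps'}c\,qR\,\frac{\dot Q}Q .
\]
By \eqref{bb} and \eqref{RQ}, $\dot Q/Q\ge\theta^2/(3(c+\Lambda)\ell)$. By \eqref{error}, $R\ge\frac23Q\ge C^{-1}Z\Psi$. Hence there is $\delta>0$, independent of $y_0$ and $a$, such that
\[
\frac{\dot Z}{Z^2}\ge2\delta\,\frac{\kappa\Psi q}\ell .
\]
Integrating against $\mathrm dy/y$ over $[y_0,\infty)$ gives $a=1/Z(y_0)\ge2\delta n(y_0)$. This contradicts the choice of $a$. So $y^*<\infty$.

\emph{Step 3: the portfolio.} We work on $\{\alpha(\tau)=i,\ M\xi\ge2y_0\}$. If $y^*\le2y_0$, use only the capital $y^*/M$. By \eqref{secured}, it secures $\eps y^*q(y^*)\ge w(y^*)\ge ay_0$, and we are done.

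Otherwise use the capital $2y_0/M$. Trade it so that its value $X$, scaled as $\Xi=MX$, satisfies
\[
\mathrm d\Xi=\frac{\theta w'(\Xi)}{-w''(\Xi)}\,(\theta\dd t+\mathrm dB),\qquad\Xi(\tau)=2y_0 .
\]
The coefficient is Lipschitz on $[y_0,y^*]$. Stop at
\[
\tau'=\tau_1\wedge\inf\big\{t\ge\tau:\ \eta(t)\big(w(\Xi(t))-w(y_0)\big)\le\eps\,\Xi(t)q(\Xi(t))\big\}.
\]
The inequality in braces holds if $t=t''$, $\Xi=y_0$ or $\Xi=y^*$. Hence $\tau'\le t''$, and $\Xi$ stays in $[y_0,y^*]$. For $t\le\tau'$ with $t<\tau_1$, put
\[
W(t)=\eta(t)\big(w(\Xi(t))-w(y_0)\big).
\]
If the chain jumps to $j$ at $\tau'$, let $W$ jump to $\eps\,\Xi m_j(\Xi)$ when $j\in\mathcal J$, and to $0$ otherwise.

Before $\tau'$ we have $\eps\,\Xi q(\Xi)<W\le\eta w(\Xi)\le\eta\,\Xi$. So $\ell(W)\le\ell(\Xi)$, and \eqref{eta} applies with $y=\Xi$. By the It\^o formula and \eqref{ode}, the drift of $w(\Xi)$ is $bw$. With all functions of $y$ evaluated at $\Xi$, the net drift of $W$ is therefore at least
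\[
\eta bw-\big(C_1\sqrt\ell+\bar\lambda+c\ell+K\big)\eta w+\eps\,\Xi\ell q\ \ge\ (\eps-\eps'\eta)\,\Xi\ell q\ \ge\ 0 .
\]
At $\tau'$, the value of $W$ is either zero or at most the amount that the current regime secures by \eqref{secured}. So $W$ can be continued to $T$ with \eqref{terminal}. Finally, $\eta(\tau)=1$ and $yw'/w\ge2/3$, so
\[
W(\tau)\ge w(2y_0)-w(y_0)\ge(2^{2/3}-1)\,ay_0\ge\tfrac12ay_0 .\qedhere
\]
\end{proof}

\begin{prop}[Lower bound]\label{lowerprop}
Let $\Gamma(\infty)=\infty$. If \eqref{T} holds, then $V(x,i)\ge C^{-1}x\,m_i(x)$ for all $x$ and $i$. If \eqref{T} fails, there is a regime for which the hypotheses of Lemma \textup{\ref{transfer}} hold for every $x>0$.
\end{prop}

\begin{proof}
Suppose that all regimes at distance $d_i-1$ are good and that $n_i$ is finite. We claim that $i$ is good. If $i$ is not free, then $m_i=q_i$, and this is Lemma \ref{wait}.

If $i$ is free, apply Lemma \ref{climb} with $M=1$, $y_0=2^k$ and $a=\min\{1,\delta n_i(2^k)\}$ on the event $\{2^{k+1}\le\xi<2^{k+2}\}$, for $k\ge0$. Only finitely many of these events are needed, because $\xi$ is bounded. As $n_i$ is bounded and nonincreasing, from a capital $x\ge2$ regime $i$ secures
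\[
\frac x8\min\{1,\delta n_i(x)\}\ge C^{-1}x\,n_i(x).
\]
For $x<2$ we have $n_i(x)\le Cq_i(x)$. Taking the better of this bound and Lemma \ref{wait} proves the claim.

If \eqref{T} holds, then every regime is good by induction, and we take $\tau=0$. If it fails, choose $i$ with $n_i=\infty$ and $d_i$ minimal. Then $i$ is free, and all regimes at smaller distance are good. Given $x>0$ and $z\ge1$, choose $M\ge\max(1,4z/x)$. Apply Lemma \ref{climb} with $t'=T_0/2$, $y_0=Mx/2$ and $a=1$, which is allowed for any $\delta>0$. From the capital $x$ at time $T_0/2$, regime $i$ secures $Mx/4\ge z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If a neutral regime is free, then $V\equiv\infty$ by Proposition \ref{lottery} and Lemma \ref{transfer}. If no regime is free, then \eqref{T} holds trivially, and $V$ is finite by Proposition \ref{upper}. So assume that free regimes exist and that none of them is neutral.

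(1) If \eqref{T} holds, then either $\Gamma(\infty)<\infty$ or \eqref{rho} holds, and Proposition \ref{upper} applies. If \eqref{T} fails, then $\Gamma(\infty)=\infty$, and $V\equiv\infty$ by Proposition \ref{lowerprop} and Lemma \ref{transfer}.

(2) If $\Gamma(\infty)<\infty$, then Proposition \ref{upper} applies. Otherwise $V\equiv\infty$ by Proposition \ref{lottery} and Lemma \ref{transfer}.

In every infinite case, Lemma \ref{transfer} supplies portfolios with bounded wealth.
\end{proof}

\section{Applications}\label{apps}

\begin{appli}[The logarithmic generator]
Let
\begin{equation}\label{log}
g(t,y,i)=-c_i\,y\ln y+a_i(t)y+b_i(t).
\end{equation}
Here the constants $c_i$ are nonnegative and at least one is zero, the processes $a_i,b_i$ are bounded and progressively measurable, and $b_i\ge0$. Assumption \ref{A2} holds with $\ell(y)=1+\ln y$ for $y\geq1$. In particular, \eqref{osgood} follows from the concavity of $-y\ln y$.
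\end{appli}

\begin{cor}\label{logcor}
Let Assumption \textup{\ref{A1}} hold, and let $g$ be given by \eqref{log}.
\begin{enumerate}
\item Suppose that $p<1$ or $T_0<T$. Then $V$ is finite if and only if
\[
\theta_i^2<2c_id_i\qquad\text{for every free regime }i .
\]
In that case $V(x,i)\asymp x/(\ln x)^{d_i}$ as $x\to\infty$, for every regime $i$.
\item Suppose that $p=1$ and $T_0=T$. Then $V$ is finite if and only if no regime is free.
\end{enumerate}
\end{cor}

\begin{proof}
Here $s=\Gamma(y)=\ln(1+\ln y)$ and $\ell=e^s$. Since $\Gamma(\infty)=\infty$, part (2) follows from Theorem \ref{main}.

For part (1), note that the stated inequality fails at a free neutral regime. Let $i\notin\cN$, and suppose that each $m_j$ with $d_j=d_i-1$ is a positive multiple of $e^{-d_js}$. Then $q_i$ is a positive multiple of $e^{-d_is}$. Hence $m_i=q_id_i/(d_i-\kappa_i)$ if $\kappa_i<d_i$, and $n_i=\infty$ otherwise. By induction, \eqref{T} says that $\kappa_i<d_i$ for all $i\notin\cN$.

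In the finite case, Proposition \ref{lowerprop} gives the lower estimate for $V$. Condition \eqref{rho} holds with $\rho=1$, so Lemma \ref{profiles} gives $f_i(y)\le C(1+\ln y)^{-d_i}$. The upper estimate then follows from \eqref{vbound}.
\end{proof}

Consider now \eqref{source}, with $c_1>0$ constant, the other coefficients bounded, and $c_0\ge0$. Let the stock have no jumps and let information be full. If $\mu_1\ne0$ or $\mu_2\ne0$, then part (2) shows that the maximal utility is infinite, so no portfolio of finite utility is optimal. Thus the existence hypothesis in the last theorem of \cite{MP} fails in all of these markets, and it cannot be dropped.

Next take $\mu_2=0$ and $p<1$. With the chain frozen in either regime, the value is finite: the utility is at most $e^{KT}(1+E[h(X(T),i)])$, and this is bounded over $u$ by Merton's solution in regime $1$ and by the supermartingale property of $X$ in regime $2$. With any positive rates $\lambda_{12},\lambda_{21}$, however, the value is finite exactly when $\theta_1^2<2c_1$.

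The criterion is also sensitive to rare transitions. Take \eqref{log} with $p<1$ on the cycle $3\to2\to1\to3$. Let only regime $1$ be neutral and only regime $3$ be free, with $2c_3\le\theta_3^2<4c_3$. Then $V$ is finite. It becomes infinite if a transition $3\to1$ is added at any positive rate.

\begin{appli}[Other generators]
Let Assumptions \ref{A1} and \ref{A2} hold, with $p<1$ or $T_0<T$. Take two regimes, of which the first is free with $c_1>0$ and the second is neutral and not free. By Theorem \ref{main}, $V$ is finite if and only if
\[
\int_1^\infty\exp\Big(\frac{\theta_1^2}{2c_1}\int_1^y\frac{\mathrm dz}{G(z)}\Big)\frac{y\dd y}{G(y)^2}<\infty .
\]
For $G(y)=y(1+\ln y)^a$, this holds for every $\theta_1\ne0$ if $a>1$, and for none if $0\le a<1$. So the generator chosen in \cite{MP} is the only member of this scale for which the size of the Sharpe ratio matters.

In general, the recursion \eqref{rec} cannot be replaced by a separate test for each premium. Take the cycle $4\to3\to2\to1\to4$, in which only regime $1$ is neutral and regimes $1$ and $2$ are not free. Define $\ell$ parametrically by
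\[
\ell=e^s(1+s)^{2/3},\qquad\ln y=\int_0^se^r(1+r)^{2/3}\dd r .
\]
Then $s=\Gamma(y)$ and $q_3\asymp e^{-2s}(1+s)^{-4/3}$. If $\kappa_3=0$, then $q_4\asymp e^{-3s}(1+s)^{-2}$. If $\kappa_3=2$, then $m_3\asymp e^{-2s}(1+s)^{-1/3}$ and $q_4\asymp e^{-3s}(1+s)^{-1}$. Hence $V$ is finite for $(\kappa_3,\kappa_4)=(2,0)$ and for $(0,3)$, but infinite for $(2,3)$.
\end{appli}

\end{document}
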